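# Sharp Rates for Collapse-and-Refine Diffusion Models: Saturation and Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

A collapse-and-refine diffusion model projects a noisy point onto the data manifold and predicts the remaining part of the score from that projection alone. Huang et al. (2026) proved that such a sampler learns a $C^4$ density on a $k$-dimensional manifold at the Wasserstein rate $(\log n/n)^{1/(k+6)}$. We determine how far this rate can be improved when the projection is exact and $k\ge3$. With the best choice of noise levels, the error is of order exactly $n^{-4/(k+6)}$. The lower bound holds on every closed connected manifold, for a generic density of any smoothness, even if the residual score is the population minimizer of denoising score matching. The obstruction is a curvature-driven blur of the generated distribution, which we compute explicitly. Weighting the loss by the Jacobian of the projection cancels this blur to leading order. The same architecture then attains the minimax rate $n^{-5/(k+8)}$ for $C^4$ densities, in $W_2$ and without logarithmic factors. We also find the exact leading constant of the score error caused by collapse.

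## 1 Introduction

Diffusion models generate data by reversing a noising process, using a score learned by denoising score matching (DSM) [2, 3]. For data on a manifold, the small-noise score is dominated by a force pointing to the nearest point of the manifold. The density enters only through a bounded residual [4]. It is therefore natural to learn the projection first and the residual afterwards.

Huang et al. [1] analyze such a procedure. Stage 1 learns the projection from the population loss. Stage 2 regresses the residual score on the projected point. The resulting model is used below a switching time, and the score of the empirical distribution is used above it. Their score bound at noise variance $h$ contains a term $O(h)$ that does not decrease with the sample size. Their sampling bound is $O((\log n/n)^{1/(k+6)})$.

However, this is slower than the rate $n^{-1/k}$ obtained by resampling the training set. The gap might come from the analysis, from the tuning, or from the architecture, which hides the normal displacement from Stage 2. On a linear subspace, hiding it costs nothing [5]. This leads to the following question:

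*What does collapse cost on a curved manifold, and what is the best sampling rate that a collapse-and-refine model can reach?*

We answer this question with matching upper and lower bounds. Our contributions are the following.

- **Score Lower Bound.** The least squared score error of an exactly collapsed model is $\mathcal Kh+O(h^{3/2})$. The constant $\mathcal K$ is an explicit curvature integral, positive on every closed manifold (Theorem 4.1).

- **Sampling Bias and Saturation.** The DSM-optimal model with switching time $t_*$ generates, on average, $p_0+\frac12t_*^2\mathcal Lp_0$ to leading order, for an explicit second-order operator $\mathcal L$ (Theorem 4.3). We determine the Wasserstein error for all small switching and stopping times. Its minimum is of order $n^{-4/(k+6)}$, the fourth power of the rate in [1] up to logarithms (Theorems 4.4 and 4.6). This is the minimax rate for three derivatives, so the method gains nothing from further smoothness.

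- **Minimax Repair.** A Jacobian-weighted Stage-2 loss gives a worse score and a better sampler. It attains $n^{-5/(k+8)}$, which no estimator improves under the $C^4$ assumption of [1] (Theorem 4.6).

## 2 Related Work

**Statistical Theory of Diffusion Models.** For positive densities of smoothness $s$ in dimension $k\ge3$, the minimax Wasserstein rate is $n^{-(s+1)/(2s+k)}$ [6, 7]. Score networks that see the whole noisy input attain it in $W_1$ up to logarithmic or arbitrarily small polynomial factors [8], including on unknown manifolds [9–12]. Lyu et al. [13] obtain $\widetilde O(n^{-2/(k+4)})$ by following the empirical score with one denoising step. These upper bounds do not address the restricted architecture of [1]. We prove a lower bound for that architecture at each fixed generic density. Unlike [9–13], our upper bounds treat the projection as available.

**Scores Conditioned on the Projection.** The closest geometric work is by Rawal [14]. It conditions the tangential DSM target on the projection, computes the conditional variance, and expands the conditional mean around the intrinsic score. Our Lemma A.4 uses the same graph-coordinate calculation. We study a different error: the part of the ambient score that conditioning discards, and its effect on the reverse SDE. For example, the extrinsic correction of [14] vanishes on $S^2$, while our sampling bias does not.

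**Propagation of Score Errors.** The $L^2$ score error need not reflect sample quality [15]. We track errors through posterior means of test functions, a classical adjoint argument recently applied to diffusion models in [16]. We convert the result to $W_2$ using a negative Sobolev norm, as in [17, 18]. The new ingredient is an expansion of the collapse error that is uniform over test functions with one square-integrable derivative (Lemma A.2).

## 3 A Two-Stage Framework with Exact Collapse

### 3.1 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_j$ for the $L^j$ norm of a random variable. Expectation over the forward process is $\mathbb E$. Expectation over training samples and features is $\mathbf E$. Densities are identified with their measures.

**Data distribution.** Let $\mathcal M\subset B(0,R)\subset\mathbb R^d$ be a smooth, compact, connected manifold without boundary, with dimension $k\ge1$ and reach $\tau$. The density $p_0\in C^4(\mathcal M)$ satisfies $p_0\ge p_{\min}>0$. Let $\Pi$ be a measurable nearest-point map, and write $z=\Pi(x)$ and $\nu=x-z$. The tube $\{x:\|\nu\|\le\tau/2\}$ is denoted by $\mathcal U$.

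At $z\in\mathcal M$, the tangent and normal projections are $P_T,P_N$, and we write $v_T=P_Tv$, $v_N=P_Nv$. We use orthonormal tangent and normal bases $(e_i)$ and $(\nu_\alpha)$. The shape operator is defined by $\langle B_\nu v,w\rangle=\langle\nu,\mathrm{II}(v,w)\rangle$, and $\mathcal H=\sum_i\mathrm{II}(e_i,e_i)$.

**Diffusion process.** After a time change, the variance-preserving process is $dX_t=-\frac12X_t\,dt+d\mathsf B_t$ with $X_0\sim p_0$. Thus
$$X_t=aX_0+\sqrt h\,G,\qquad a=a_t=e^{-t/2},\qquad h=h_t=1-e^{-t},$$
with $G$ standard Gaussian. Let $p_t$ be the density of $X_t$, $s^*=\nabla\log p_t$, and $Z_t=\Pi(X_t)$.

**Constants.** Low-noise times are at most a small constant $\bar t$, and $n$ exceeds a large constant. Constants depend on $\mathcal M,d,R,p_{\min}$, a bound on $\|p_0\|_{C^4}$, and the bound $\Lambda$ below. In lower bounds they may depend on $p_0$ itself. The sampling theorem of [1] assumes a known subspace containing $\mathcal M$ and discards the orthogonal coordinates. In that setting, our $\mathbb R^d$ is this subspace.

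### 3.2 The Residual Score and Curvature

We use the following expansion from [1, Proposition 3.1 and Appendix A.1]. The proof given there depends on $p_0$ only through the bounds just listed.

**Proposition 3.1** ([1])**.** *On $\mathcal U$,*
$$\log p_t(x)=-\tfrac{d-k}2\log(2\pi h)-\frac{\|\nu\|^2}{2h}+\Psi(x)+O(t),$$
*where the remainder is $O(t)$ in $C^1(\mathcal U)$ and*
$$\Psi(x)=\log p_0(z)-\tfrac12\langle\nu,z\rangle-\tfrac12\log\det(I-B_\nu).$$
*On $\mathcal M$, $\nabla\Psi$ equals $r_0:=\nabla_{\mathcal M}\log p_0+\frac12\mathcal H-\frac12z_N$.*

The residual score is $r(x,t)=s^*(x,t)+\nu/h$. Its dependence on $\nu$ is described by linear maps $\mathcal S:N_z\mathcal M\to N_z\mathcal M$ and $\mathcal T:T_z\mathcal M\to N_z\mathcal M$:
$$\langle\nu,\mathcal S\nu'\rangle=\operatorname{tr}(B_\nu B_{\nu'}),\qquad \mathcal Tw=\mathrm{II}\big(w,\nabla_{\mathcal M}\log p_0+\tfrac12z_T\big)+\tfrac12\nabla^\perp_w\mathcal H.$$
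The sampling bias is governed by the tangent field $V=\sum_iB_{\mathcal Te_i}e_i$. Set
$$\mathcal C=\sum_\alpha B_{\nu_\alpha}^2,\qquad V_0=\tfrac12\mathcal Cz_T+\tfrac12\sum_iB_{\nabla^\perp_{e_i}\mathcal H}\,e_i,\qquad \mathcal Lp=\operatorname{div}_{\mathcal M}(\mathcal C\nabla_{\mathcal M}p+pV_0).$$
Then $V=\mathcal C\nabla_{\mathcal M}\log p_0+V_0$, so $\mathcal Lp_0=\operatorname{div}_{\mathcal M}(p_0V)$. The operator $\mathcal L$ depends only on the embedded manifold.

### 3.3 The Collapse-and-Refine Sampler

**Stage 1.** In [1], Stage 1 is trained at the population level and approximates $\Pi$. We give the method $\Pi$ itself. Its low-noise score is then $-\nu/h+f_t(z)$ for a *head* $f_t:\mathcal M\to\mathbb R^d$.

**Stage 2.** The regression label is $Y_t=(aX_0-Z_t)/h$, and $\mathbb E[Y_t\mid X_t]=r(X_t,t)$. We compare two losses,
$$\mathbb E\big\langle f(Z_t)-Y_t,\;Q_\theta(X_t)(f(Z_t)-Y_t)\big\rangle,\qquad\theta\in\{0,1\}.\tag{1}$$
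Ordinary DSM, used in [1], has $Q_0=I$. The Jacobian-weighted loss has
$$Q_1(x)=\nabla\Pi(x)+P_N=(I-B_\nu)^{-1}P_T+P_N$$
on $\mathcal U$, and $Q_1=I$ elsewhere. Both weights lie between $\frac23I$ and $2I$. Writing $\mathbb E_z=\mathbb E[\,\cdot\mid Z_t=z]$, the minimizer of (1) over all measurable heads is
$$f^\theta_t(z)=(\mathbb E_zQ_\theta)^{-1}\,\mathbb E_z[Q_\theta\,r(X_t,t)].$$

**Sampling.** Algorithm 1 is the sampler of [1, Section 4.3] with an infinite high-noise horizon. Step 1 is the exact output of the reverse SDE driven by the empirical score. By Pinsker's inequality, a Gaussian start at a finite horizon $T\ge1$ changes the output by $O(e^{-T/2})$ in total variation.

> **Algorithm 1: Collapse-and-refine sampling**
>
> **Require:** i.i.d. samples $y_1,\dots,y_n\sim p_0$, times $0<t_-\le t_*\le\bar t$, a low-noise score $s$.
>
> 1. Draw $x$ from $\widehat p=\frac1n\sum_i\mathcal N(a_{t_*}y_i,h_{t_*}I)$.
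> 2. Run $dx=[x/2+s(x,t_*-\sigma)]\,d\sigma+d\mathsf B_\sigma$ for $0\le\sigma\le t_*-t_-$.
> 3. Return $D(x)=\operatorname{Proj}_{B(0,R)}(x/a_{t_-})$. Its law, given the training data, is $p_{\rm gen}$.

To cover imperfect training, call a measurable score $s=-\nu/h+g(x,t)$ *admissible* if $\|g\|\le\Lambda$ on $\mathcal U$ and $\|g\|\le\Lambda/h$ elsewhere. It may be random but, as in [1], is independent of the $y_i$. We fix $\Lambda$ large enough to bound both $f_t^\theta$ (see Lemma A.1). The *learning error* is
$$\varepsilon_\theta=\mathbf E\int_{t_-}^{t_*}\|g(\cdot,t)-f_t^\theta\circ\Pi\|_{L^2(p_t)}\,dt.$$
The function $g$ need not factor through $\Pi$. In particular, the converged Stage-1 denoiser of [1], combined with a bounded head, gives an admissible score.

## 4 Theoretical Analysis

We first compute the effect of collapse on the score, then its effect on the generated distribution, and finally the optimal rates. Proofs are in Appendix A.

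### 4.1 Stage 2: The Score Error of Collapse

**Theorem 4.1 (Score lower bound).** *Over all measurable heads,*
$$\min_f\mathbb E\big\|-\nu/h+f(Z_t)-s^*(X_t,t)\big\|^2=\mathcal Kh+O(h^{3/2}),$$
*where*
$$\mathcal K=\int_{\mathcal M}\Big(\|\mathcal T\|^2+\tfrac14\|\mathcal S\|^2\Big)p_0\ \ge\ p_{\min}\operatorname{Vol}(\mathcal M)\,\frac{k^2}{4R^4}.$$

Thus, under exact collapse, no choice of features or sample size removes the term of order $h$ in [1, Theorem 4.3].

### 4.2 The Bias of the Generated Distribution

**Lemma 4.2 (Genericity).** *The condition $\mathcal Lp_0\ne0$ holds on an open dense set of positive $C^4$ densities, and likewise of positive $C^\infty$ densities. If $\mathcal C$ is everywhere positive definite, it holds for all but at most one density. This is the case whenever $\mathcal M$ lies in a sphere.*

**Theorem 4.3 (Sampling bias).** *For every admissible score, $\theta\in\{0,1\}$, and smooth $1$-Lipschitz $\phi:\mathbb R^d\to\mathbb R$,*
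$$\left|\mathbf E\int\phi\,dp_{\rm gen}-\int_{\mathcal M}\phi\Big(p_0+(1-\theta)\frac{t_*^2}2\mathcal Lp_0\Big)\right|\le C\big(\sqrt{t_-}+t_*^{5/2}+\varepsilon_\theta\big).$$

The mechanism is as follows. DSM makes the score error, which has size $\sqrt t$, average to zero on each fiber of $\Pi$. However, the projected sample moves according to the drift multiplied by $\nabla\Pi$. This Jacobian also varies by $\sqrt t$ along the fiber, and the two variations are correlated. Their product leaves a mean drift $-tV$. The weight $Q_1$ makes the product itself average to zero.

### 4.3 End-to-End Sampling Rates

From now on, $k\ge3$. Define
$$v_n(t)=\min\{n^{-1/k},\ n^{-1/2}t^{1/2-k/4}\}.$$

**Theorem 4.4 (Two-sided sampling bound).** *For every admissible score and $\theta\in\{0,1\}$,*
$$\mathbf EW_2(p_{\rm gen},p_0)\le C\big(\sqrt{t_-}+t_*^{2+\theta/2}+v_n(t_*)+\varepsilon_\theta\big).\tag{2}$$
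*If $\mathcal Lp_0\ne0$, then also*
$$\mathbf EW_1(p_{\rm gen},p_0)\ge c\big(\sqrt{t_-}+t_*^2+v_n(t_*)\big)-C\varepsilon_0.\tag{3}$$

The three terms come from early stopping, collapse, and the empirical high-noise score. The tuning in [1] has $t_-\asymp t_*\asymp(\log n/n)^{2/(k+6)}$ at fixed confidence. Every admissible score has $\varepsilon_0\le Ct_*$, so for generic $p_0$ that tuning gives error of order exactly $(\log n/n)^{1/(k+6)}$. A better rate requires stopping closer to time zero.

We next bound the learning error. As in [1], draw $n$ further clean/noise pairs and use them at all times $t$. Given frozen features $\Phi:\mathcal M\to\mathbb R^m$, minimize the empirical version of (1) over $f=U\Phi$, with penalty $\eta\|U\|^2$. Project the values of the fitted head onto $B(0,\Lambda)$ and call the result $\widehat f^\theta_t$.

**Proposition 4.5 (Stage-2 learning error).**

*(a) Let $\delta=n^{-1/(k+8)}$. Partition $\mathcal M$ into $O(\delta^{-k})$ cells of diameter at most $\delta$. Let $\Phi$ list the products of cell indicators with ambient monomials of degree at most two, and take $\eta=\delta^{k+6}$. Then $\widehat f^\theta$ has*
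$$\varepsilon_\theta\le C\big(t_*^{5/2}+n^{-5/(k+8)}\big).$$

*(b) Let $k\ge4$. Suppose, as in [1], that $r_0(z)=\int c(\omega)\sigma_\omega(z)\,\varrho(d\omega)$ for a probability measure $\varrho$ and bounded $c$ and $\sigma$. Take $\Phi=m^{-1/2}(\sigma_{\omega_j})_{j\le m}$ with independent $\omega_j\sim\varrho$. If $t_*=n^{-2/(k+6)}$, $\eta=t_*^2$ and $m=\lceil t_*^{-2}\rceil$, then $\widehat f^0$ has $\varepsilon_0\le Cn^{-4/(k+6)}$. Here $C$ also depends on the bounds for $c$ and $\sigma$.*

**Theorem 4.6 (Saturation and repair).** *Let $\widehat f^\theta$ be as in Proposition 4.5(a).*

*(i) Suppose $\mathcal Lp_0\ne0$. Use either the population DSM head $f^0$ or the learned head $\widehat f^0$. For $q\in\{1,2\}$, uniformly in $0<t_-\le t_*\le\bar t$,*
$$\mathbf EW_q(p_{\rm gen},p_0)\asymp\sqrt{t_-}+t_*^2+v_n(t_*).$$
*Consequently,*
$$\inf_{t_-,\,t_*}\mathbf EW_q(p_{\rm gen},p_0)\asymp n^{-4/(k+6)},$$
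*and this order is attained at $t_-=1/n$, $t_*=n^{-2/(k+6)}$.*

*(ii) Use $\widehat f^1$ with $t_-=1/n$ and $t_*=n^{-2/(k+8)}$. Then, without any genericity condition,*
$$\mathbf EW_2(p_{\rm gen},p_0)\le Cn^{-5/(k+8)}.$$

*(iii) Over any $C^4$ neighborhood of the uniform density, every estimator based on $2n$ samples has worst-case expected $W_1$ error at least $cn^{-5/(k+8)}$, even if it knows $\mathcal M$.*

Part (iii) is the standard minimax bound [6, 7], included for completeness. By (2) and Proposition 4.5(b), the clipped random-feature head of [1] also attains the rate in (i) when $k\ge4$.

Collapse is responsible for the saturation. With the true low-noise score in place of $f^0$, the same sampler has error $O(n^{-1/2})$ at fixed $t_*$ and $t_-=1/n$ (Appendix A.4). The head $f^1$ has a larger score error than $f^0$ but samples at a faster rate. This also shows that the term $-C\varepsilon_0$ in (3) cannot be dropped.

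## 5 Example: The Round Sphere

On the sphere of radius $R$ centered at the origin,
$$\mathcal K=\frac1{R^2}\int\|\nabla_{\mathcal M}\log p_0\|^2p_0+\frac{k^2}{4R^4},\qquad\mathcal L=\frac1{R^2}\Delta_{\mathcal M}.$$
The uniform density gives equality in the lower bound on $\mathcal K$. To leading order, the DSM-optimal sampler blurs the data by spherical Brownian motion run for time $t_*^2/R^2$. In particular, it multiplies the mean by $1-kt_*^2/(2R^4)$.

For $k\ge3$, every nonuniform density is subject to Theorem 4.6(i). This includes $p_0(z)\propto1+z_1/(2R)$, a member of a one-parameter family that can be estimated at rate $n^{-1/2}$.

## 6 Conclusion

With ordinary DSM, collapse-and-refine sampling improves from exponent $1/(k+6)$ to $4/(k+6)$, and generically no further. Weighting Stage 2 by the Jacobian of the projection gives the minimax exponent $5/(k+8)$ for $C^4$ densities. These results concern the continuous-time sampler analyzed in [1]. They do not count the cost of learning the projection or its Jacobian, and they do not apply to the separate latent diffusion algorithm proposed there.

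## A Proofs of Main Results

The proofs follow the order of the statements in Section 4.

### A.1 Proof of Theorem 4.1

Let $A(z)=\nabla^2\Psi(z)$ be the ambient Hessian at $z\in\mathcal M$. We first show that
$$P_NAP_N=\tfrac12\mathcal S,\qquad P_NAP_T=\mathcal T.\tag{4}$$
Along a normal fiber, the quadratic part of $\Psi$ is $\frac14\operatorname{tr}B_\nu^2$, which gives the first identity. For tangent $w$, we have $Aw=\partial_wr_0$, so
$$P_NAw=\mathrm{II}(w,\nabla_{\mathcal M}\log p_0)+\tfrac12\nabla_w^\perp\mathcal H-\tfrac12\nabla^\perp_wz_N.$$
The normal part of the identity $\partial_wz=w$ is $\mathrm{II}(w,z_T)+\nabla_w^\perp z_N=0$. This gives the second identity.

**Lemma A.1.** *The density of $Z_t$ is $q_t=p_0+O(\sqrt t)$. Uniformly in $z$, the conditional probability of $X_t\notin\mathcal U$ is $O(e^{-c/t})$, and for each $j\ge1$,*
$$\mathbb E_z\nu=O(t),\qquad\mathbb E_z\nu\nu^\top=tP_N+O(t^{3/2}),\qquad\mathbb E_z\|\nu\|^j\le C_jt^{j/2}.$$
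*Moreover, $f^0_t=r_0+O(t)$, $\ f^1_t=f^0_t+tV+O(t^{3/2})$, and*
$$r(X_t,t)-f^0_t(Z_t)=A\nu+\zeta,\qquad\mathbb E_z\|\zeta\|^j\le C_jt^j.\tag{5}$$

*Proof.* By the area formula, $(Z_t,\nu)$ has density
$$p_t(z+\nu)\,|\det(I-B_\nu)|\,\mathbf 1\{\Pi(z+\nu)=z\}$$
on the normal bundle. For $\|\nu\|\le\tau/2$, Proposition 3.1 shows that this equals the $\mathcal N(0,hI_{d-k})$ density times $p_0(z)(1+O(\|\nu\|+t))$. For larger $\nu$, it is at most $Ct^{-d/2}e^{-c\|\nu\|^2/t}$, because $\|x-ay\|\ge\|\nu\|/2$ for every $y\in\mathcal M$. Integration in $\nu$ gives the density, tail and moment claims.

On $\mathcal U$, Proposition 3.1 and Taylor's formula give $r=r_0+A\nu+O(\|\nu\|^2+t)$. Everywhere, $\|r\|\le2R/h$. Hence each conditional $L^j$ norm of $r-r_0-A\nu$ is $O(t)$. Since $f^0_t=\mathbb E_zr$, we obtain $f_t^0=r_0+O(t)$ and (5).

Finally, $Q_1=I+B_\nu P_T+O(\|\nu\|^2)$ for all $\nu$. Therefore
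$$f^1_t-f^0_t=(\mathbb E_zQ_1)^{-1}\mathbb E_z[(Q_1-I)(r-f^0_t)]=t\sum_\alpha B_{\nu_\alpha}P_TA\nu_\alpha+O(t^{3/2}).$$
By (4) and symmetry of $A$, the sum is $\sum_{\alpha,i}\langle\nu_\alpha,\mathcal Te_i\rangle B_{\nu_\alpha}e_i=V$. ∎

*Proof of Theorem 4.1.* The minimizer is $f_t^0$. By Lemma A.1, its error is $t\int\|AP_N\|^2p_0+O(t^{3/2})$. By (4), this is $\mathcal Kh+O(h^{3/2})$.

Where $\mathcal H\ne0$, taking $\nu=\mathcal H/\|\mathcal H\|$ gives $\|\mathcal S\|\ge\operatorname{tr}B_\nu^2\ge\|\mathcal H\|^2/k$. Integrating $\frac12\Delta_{\mathcal M}\|z\|^2=k+\langle\mathcal H,z\rangle$ shows that the volume average of $\|\mathcal H\|$ is at least $k/R$. Jensen's inequality gives the bound on $\mathcal K$. ∎

### A.2 Proof of Lemma 4.2

We have just seen that $\mathcal H\not\equiv0$, so $\mathcal C\not\equiv0$. Thus $\mathcal L$ is a nonzero linear differential operator, and $\mathcal L\psi\ne0$ for some smooth $\psi$. If $\mathcal Lp=0$, the normalization of $p+\epsilon\psi$ is a positive density outside the kernel for all small $\epsilon\ne0$. This proves density, and openness follows from continuity.

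Suppose $\mathcal C\succ0$ and that $p,p'$ are positive densities in the kernel. Put $w=p'/p$. Integration by parts gives
$$0=\int w\,\mathcal L(wp)=-\int p\,\langle\nabla_{\mathcal M}w,\mathcal C\nabla_{\mathcal M}w\rangle+\tfrac12\int w^2\mathcal Lp.$$
The last term is zero, so $w$ is constant and $p=p'$. If $\mathcal M$ lies in a sphere of radius $R'$, the radial unit normal has shape operator $\pm I/R'$, so $\mathcal C\succ0$. ∎

### A.3 Proof of Theorem 4.3

Let $\mathcal F$ be the set of smooth $\phi:\mathcal M\to\mathbb R$ with $\int\phi p_0=0$ and $\int\|\nabla_{\mathcal M}\phi\|^2p_0\le1$. For a signed measure $\xi$ of total mass zero, put $\|\xi\|_{-1}=\sup_{\phi\in\mathcal F}|\int\phi\,d\xi|$. Given $\phi$, define
$$u_t(x)=\mathbb E[\phi(X_0)\mid X_t=x].$$

**Lemma A.2.** *Uniformly in $\phi\in\mathcal F$, we have $\|\nabla u_t(X_t)\|_2\le C$ and*
$$\mathbb E\big\langle\nabla u_t(X_t),\,f_t^\theta(Z_t)-r(X_t,t)\big\rangle=(1-\theta)\,t\int\phi\,\mathcal Lp_0+O(t^{3/2}).$$

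*Proof.* *Posterior localization.* For $y,z\in\mathcal M$, the reach satisfies $\|P_N(y-z)\|\le\|y-z\|^2/(2\tau)$ [19, Theorem 4.18]. For $x=z+\nu\in\mathcal U$, the difference
$$\|x-ay\|^2-\|x-az\|^2=a^2\|y-z\|^2-2a\langle\nu+(1-a)z,\,y-z\rangle$$
therefore lies between $\frac14\|y-z\|^2-Ct$ and $2\|y-z\|^2+Ct$. Consequently, the density of $X_0$ given $X_t=x$ satisfies
$$\pi_x(y)\le C\kappa_t(z,y),\qquad\kappa_t(z,y)=t^{-k/2}e^{-c\|y-z\|^2/t}.\tag{6}$$

Define
$$\Gamma(z)^2=t^{-1}\int(\phi(y)-\phi(z))^2\kappa_t(z,y)\,dy.$$
We claim that $\int\Gamma^2\le C$. For $y=\exp_zv$ with $\|v\|$ below a small constant, we have $\|y-z\|\ge c\|v\|$, $dy\le C\,dv$, and
$$(\phi(y)-\phi(z))^2\le\|v\|^2\int_0^1\|\nabla_{\mathcal M}\phi(\exp_zsv)\|^2ds.$$
The geodesic flow preserves $dz\,dv$ and $\|v\|$, so these pairs contribute at most $C\int\|\nabla_{\mathcal M}\phi\|^2$. The remaining pairs contribute at most $C\int\phi^2$, which is bounded by the Poincaré inequality. This proves the claim.

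*Derivative bounds.* The posterior is an exponential family in $x$ with statistic $ay/h$. Thus $\nabla^ju_t(x)[w_1,\dots,w_j]$ is $(a/h)^j$ times the joint cumulant under $\pi_x$ of
$$\phi(y)-\phi(z),\quad\langle y-z,w_1\rangle,\ \dots,\ \langle y-z,w_j\rangle.$$
By (6), the first variable has $L^2$ norm at most $C\sqrt t\,\Gamma(z)$. For unit $w_i$, each other variable has $L^{2j}$ norm $O(\sqrt t)$. The reach inequality improves this to $O(t)$ when $w_i$ is normal at $z$. Expand the cumulant into moments and apply Hölder's inequality. If $l$ of the unit vectors are normal, we obtain
$$|\nabla^ju_t(x)[w_1,\dots,w_j]|\le Ct^{(1+l-j)/2}\,\Gamma(z),\qquad x\in\mathcal U,\quad1\le j\le3.\tag{7}$$
Also, $|u_t(z)-\phi(z)|\le C\sqrt t\,\Gamma(z)$.

Off the tube, use $\|\nabla u_t\|^2\le Ct^{-2}\mathbb E[\phi(X_0)^2\mid X_t]$. Since $\mathbb P(X_t\notin\mathcal U\mid X_0)\le Ce^{-c/t}$, this region contributes $O(e^{-c/t})$ to $\|\nabla u_t(X_t)\|_2$. Together with (7), this proves the first assertion.

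Let $F(z)=\nabla u_t(z)$ for $z\in\mathcal M$. Taylor's formula along the normal segment, (7) with $j=3,l=2$, and the tail bounds give
$$\nabla u_t(X_t)=F(Z_t)+\nabla^2u_t(Z_t)\nu+\omega,\qquad\|\omega\|_2\le Ct.\tag{8}$$
Here $\|\nabla^2u_t(z)P_N\|\le C\Gamma(z)$ by (7).

*The leading term.* Since $\mathbb E_z(r-f_t^0)=0$, the term $F(Z_t)$ is orthogonal to $r-f^0_t$. Combining (5), (8) and Lemma A.1 gives
$$\mathbb E\langle\nabla u_t,r-f_t^0\rangle=t\int\sum_\alpha\langle\nabla^2u_t\,\nu_\alpha,A\nu_\alpha\rangle\,p_0+O(t^{3/2}).\tag{9}$$
The normal part of $A\nu_\alpha$ contributes $O(\sqrt t\,\Gamma)$ to the integrand, by (7) with $j=l=2$. By (4), the tangential part contributes $\sum_i\langle\partial_{e_i}F,\mathcal Te_i\rangle$. Split $F=F_T+F_N$. The Gauss formula and the product rule give
$$\sum_i\langle\partial_{e_i}F_T,\mathcal Te_i\rangle=\sum_i\langle\mathrm{II}(e_i,F_T),\mathcal Te_i\rangle=\langle F_T,V\rangle,$$
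$$\sum_i\langle\partial_{e_i}F_N,\mathcal Te_i\rangle=\operatorname{div}_{\mathcal M}(\mathcal T^*F_N)+O(\|F_N\|).$$
By (7), $\|F_N\|\le C\sqrt t\,\Gamma$. After integration by parts, the second expression therefore has integral $O(\sqrt t)$ against $p_0$. For the first, $F_T=\nabla_{\mathcal M}u_t$, so
$$\int\langle F_T,V\rangle p_0=-\int u_t\,\mathcal Lp_0=-\int\phi\,\mathcal Lp_0+O(\sqrt t).\tag{10}$$
Substitution in (9) proves the case $\theta=0$. For $\theta=1$, Lemma A.1 and (8) give
$$\mathbb E\langle\nabla u_t,f_t^1-f_t^0\rangle=t\int\langle F_T,V\rangle p_0+O(t^{3/2}).$$
By (10), this cancels the leading term. ∎

**An auxiliary sampler.** Condition on $g$. Under its law $\mathbb P$, the forward process read backwards from $t_*$ solves the reverse SDE with score $s^*$. Put
$$b_t=(g(\cdot,t)-r(\cdot,t))\mathbf 1_{\mathcal U}\quad\text{for }t\ge t_-,\qquad b_t=0\quad\text{for }t<t_-.$$
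This drift is bounded by a constant. Let $L_t$ be its Girsanov density accumulated from $t_*$ down to $t$. Write $L=L_{t_-}$ and $\rho=(\widehat p/p_{t_*})(X_{t_*})$.

The measure $\rho L\,\mathbb P$ is the law of the reverse diffusion with score $s^*+b$, started from $\widehat p$. Let $\mu$ be its law at time zero, a probability measure on $\mathcal M$. Averaging over the $y_i$ replaces $\rho$ by $1$. Call the resulting time-zero law $\bar\mu$.

The martingale in $\log L_t$ has quadratic variation at most $Ct_*$. Hence
$$\mathbb E[L_t^j\mid X_{t_*}]\le C_j,\qquad\|L-1\|_2\le C\sqrt{t_*},\qquad\mathbb P(L_t>2)\le e^{-c/t_*}.$$
In particular, for bounded $\xi$ and $j\in\{2,4\}$,
$$\|L_t\xi\|_j\le2\|\xi\|_j+C\|\xi\|_\infty e^{-c/t_*}.\tag{11}$$

**Lemma A.3.** *For every admissible score,*
$$\mathbf EW_2(p_{\rm gen},\mu)\le C\big(\sqrt{t_-}+e^{-c/t_*}\big),\qquad\mathbf EW_1(p_{\rm gen},p_0)\ge c\sqrt{t_-}-Ce^{-c/t_*}.$$

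*Proof.* On $[t_-,t_*]$, the actual drift is also a bounded perturbation of the true drift, so Girsanov's theorem determines its law. The actual and auxiliary path densities agree on paths that stay in $\mathcal U$. The auxiliary probability of leaving $\mathcal U$, averaged over the $y_i$, is $\mathbb E[L\mathbf 1_{\rm exit}]\le Ce^{-c/t_*}$. Since $D$ has bounded range, we may replace $p_{\rm gen}$ by the auxiliary law of $D(X_{t_-})$, at cost $Ce^{-c/t_*}$ in expected $W_2$.

Write $X_{t_-}/a_{t_-}=X_0+\varsigma G$, where $\varsigma\asymp\sqrt{t_-}$. Then $\|D(X_{t_-})-X_0\|\le\varsigma\|G\|$, and $\mathbb E[L\|G\|^2]\le C$. This proves the first bound.

For suitable constants $c',C'$, the event
$$\|G\|\le C',\qquad\|P_NG\|\ge c',\qquad\langle G,X_0\rangle\le-c'\|X_0\|,$$
with $P_N$ taken at $X_0$, has $\mathbb P$-probability at least $1/4$. Its $L\mathbb P$-probability is then at least $1/8$. On this event, $X_0+\varsigma G\in B(0,R)$ for small $\varsigma$. By the reach inequality, its distance to $\mathcal M$ is at least $c'\varsigma-C\varsigma^2$. Testing $W_1$ against the distance to $\mathcal M$ proves the second bound. ∎

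*Proof of Theorem 4.3.* Let $\phi\in\mathcal F$. In reverse time, $u_t(X_t)$ is a $\mathbb P$-martingale with differential $\langle\nabla u_t,d\mathsf B\rangle$, and $dL_t=L_t\langle b_t,d\mathsf B\rangle$. Itô's product rule and $\mathbb Eu_{t_*}=0$ give
$$\int\phi\,d\mu=\mathbb E[(\rho-1)u_{t_*}]+\int_{t_-}^{t_*}\mathbb E\big[\rho L_t\langle\nabla u_t,b_t\rangle\big]\,dt.\tag{12}$$
The same identity with $\rho=1$ holds for $\bar\mu$.

Split $b_t=b_t'+b_t''$, where $b'_t=(f^\theta_t\circ\Pi-r)\mathbf 1_{\mathcal U}$. Both parts are bounded, and $\|b'_t\|_4\le C\sqrt t$ by Lemma A.1. Put $\epsilon=\int_{t_-}^{t_*}\|b''_t\|_2\,dt$, so that $\mathbf E\epsilon\le\varepsilon_\theta$. The Burkholder–Davis–Gundy and Minkowski inequalities, (11), and $\|b''_t\|_4^2\le C\|b''_t\|_2$ give
$$\|L_t-1\|_4^2\le C\int_{t_-}^{t_*}\|L_sb_s\|_4^2\,ds\le C(t_*^2+\epsilon).$$
By Hölder's inequality, the bound $\|\nabla u_t\|_2\le C$, and (11),
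$$\big|\mathbb E[L_t\langle\nabla u_t,b_t\rangle]-\mathbb E\langle\nabla u_t,b'_t\rangle\big|\le C\Big(\sqrt t\,(t_*+\sqrt\epsilon)+\|b''_t\|_2+e^{-c/t_*}\Big).$$
Lemma A.2 evaluates $\mathbb E\langle\nabla u_t,b'_t\rangle$, since the indicator changes it by only $O(e^{-c/t})$. Integrate in $t$ and use $t_*^{3/2}\sqrt\epsilon\le t_*^3+\epsilon$. All bounds are uniform in $\phi$, so
$$\Big\|\bar\mu-p_0-(1-\theta)\frac{t_*^2-t_-^2}2\mathcal Lp_0\Big\|_{-1}\le C(t_*^{5/2}+\epsilon).\tag{13}$$
The centered restriction of a smooth $1$-Lipschitz function belongs to $\mathcal F$. Taking expectations in (13) and applying Lemma A.3 proves the theorem. ∎

### A.4 Proof of Theorem 4.4

Condition on $g$. Let $K(y,\cdot)$ be the time-zero law of the auxiliary diffusion started from $\mathcal N(a_{t_*}y,h_{t_*}I)$. Then $\mu=\frac1n\sum_iK(y_i,\cdot)$. The triangle inequality through the starting point gives
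$$\iint\|y'-y\|^2K(y,dy')\,p_0(y)\,dy\le2\,\mathbb E\big[(1+L)\|X_{t_*}-X_0\|^2\big]\le C_0t_*.\tag{14}$$

*Upper bound.* At time $t_*$, put $\ell(y,x)=\pi_x(y)/p_0(y)$, so that $\rho=\frac1n\sum_i\ell(y_i,X_{t_*})$. Restricting the integral that defines $p_{t_*}(X_{t_*})$ to $\|y-X_0\|\le\sqrt h$ shows that $\ell(X_0,X_{t_*})\le Ct_*^{-k/2}e^{\|G\|}$. Thus
$$\mathcal I:=\iint\ell^2\,p_0\,p_{t_*}=\mathbb E\,\ell(X_0,X_{t_*})\le Ct_*^{-k/2},\qquad\mathbf E\|\rho-1\|_2^2\le\mathcal I/n.$$
Subtracting the two versions of (12), and using $\mathbb E[L_t^2\mid X_{t_*}]\le C$, gives
$$\|\mu-\bar\mu\|_{-1}\le\sup_{\phi\in\mathcal F}|\mathbb E[(\rho-1)\phi(X_0)]|+Ct_*\|\rho-1\|_2.\tag{15}$$

Let $(\psi_j)_{j\ge1}$ be an orthonormal eigenbasis of the form $\int\|\nabla_{\mathcal M}\phi\|^2p_0$ on the mean-zero subspace of $L^2(p_0)$. Its eigenvalues satisfy $\lambda_j\ge cj^{2/k}$, by Weyl's law and the min–max principle. Set $m_j=\|\mathbb E[\psi_j(X_0)\mid X_{t_*}]\|_2^2$. Then $m_j\le1$, and $\sum_jm_j\le\mathcal I$ by Bessel's inequality.

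The quantity $\mathbb E[(\rho-1)\psi_j(X_0)]$ is an average of $n$ independent centered variables. By Jensen's inequality, each has variance at most $m_j$. Take $N=\lceil t_*^{-k/2}\rceil$. Since $k\ge3$, the expected square of the supremum in (15) is at most
$$\frac1n\sum_j\frac{m_j}{\lambda_j}\le\frac Cn\Big(\sum_{j\le N}j^{-2/k}+N^{-2/k}\mathcal I\Big)\le\frac Cn\,t_*^{1-k/2}.$$
Therefore
$$\mathbf E\|\mu-\bar\mu\|_{-1}\le Cn^{-1/2}t_*^{1/2-k/4}.\tag{16}$$

Peyre's inequality [17] states that $W_2(\mu,p_0)\le2\|\mu-p_0\|_{-1}$ for geodesic distance, and hence also for Euclidean distance. Together with (13), (16) and Lemma A.3, it proves (2) when $t_*\ge n^{-2/k}$.

For the true score, $b=0$ and $\bar\mu=p_0$, and the exit term in Lemma A.3 is absent. Thus (16) also proves the claim following Theorem 4.6. Apply this case at time $n^{-2/k}$ and use (14). It follows that the empirical measure $\mu_n$ of the $y_i$ satisfies $\mathbf EW_2(\mu_n,p_0)\le Cn^{-1/k}$. For any admissible score and $t_*<n^{-2/k}$, (14) gives $\mathbf EW_2(\mu,\mu_n)\le Cn^{-1/k}$. This proves (2) in the remaining range.

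*Lower bound.* We first show that
$$\mathbf EW_1(\mu,p_0)\ge c\,v_n(t_*).\tag{17}$$
Let $\delta=\max\{C_1\sqrt{t_*},n^{-1/k}\}$, with $C_1$ chosen below. Take $N\ge c_1\delta^{-k}$ points $x_j\in\mathcal M$ at mutual distance at least $2\delta$. Set $\chi_j(y)=(\delta-\|y-x_j\|)_+$. Every sum $\sum_j\pm\chi_j$ is $1$-Lipschitz. Hence, using (14) for the second inequality,
$$W_1(\mu,p_0)\ge\sum_j\Big|\int\chi_j\,d(\mu-p_0)\Big|,\qquad\sum_j\|K\chi_j-\chi_j\|^2_{L^2(p_0)}\le C_0t_*.$$
For small $\delta$, we have $\operatorname{Var}_{p_0}\chi_j\ge4c_2\delta^{k+2}$. Choose $C_1^2\ge2C_0/(c_1c_2)$. Then at least half the indices satisfy $\|K\chi_j-\chi_j\|_{L^2(p_0)}^2\le c_2\delta^{k+2}$, and therefore $\operatorname{Var}_{p_0}(K\chi_j)\ge c_2\delta^{k+2}$.

For such an index, let $S$ be $\sum_iK\chi_j(y_i)$ minus its mean. Its variance satisfies $\sigma^2\ge c_2n\delta^{k+2}\ge c_2\delta^2$. Its fourth moment is at most $3\sigma^4+\delta^2\sigma^2\le C\sigma^4$. Hölder's inequality gives $\mathbf E|S|\ge c\sigma$. Also, $\mathbf E|S-w|\ge\frac12\mathbf E|S|$ for every constant $w$. Summing over these indices yields
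$$\mathbf EW_1(\mu,p_0)\ge cn^{-1/2}\delta^{1-k/2},$$
which implies (17).

Now put $\mathcal W=\mathbf EW_1(p_{\rm gen},p_0)$. Lemma A.3 and (17) give
$$\sqrt{t_-}+v_n(t_*)\le C(\mathcal W+e^{-c/t_*}).$$
If $\mathcal Lp_0\ne0$, fix a smooth $1$-Lipschitz $\phi$ with $\int\phi\,\mathcal Lp_0>0$. Theorem 4.3 with $\theta=0$ gives
$$t_*^2\le C\big(\mathcal W+\sqrt{t_-}+t_*^{5/2}+\varepsilon_0\big).$$
Combining these bounds, $\sqrt{t_-}+t_*^2+v_n(t_*)\le C(\mathcal W+\varepsilon_0+t_*^{5/2})$. For small $\bar t$, the last term is absorbed by the left side. This proves (3). ∎

### A.5 Proof of Proposition 4.5

**Lemma A.4.** *Uniformly on $\mathcal M$, we have $\mathbb E_z\|Y_t\|^2\le C/t$ and*
$$f_t^\theta=r_0+t\,r_1^\theta+O(t^{3/2}),\qquad\|r_1^\theta\|_{C^1}\le C.$$

*Proof.* The moment bound follows from (6) on $\mathcal U$, and from $\|Y_t\|\le2R/h$ and Lemma A.1 off it. By Lemma A.1, it suffices to prove the expansion for $\theta=0$.

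For $\|\nu\|\le\tau/2$, the joint density of $(X_0,Z_t,\nu)$ is $p_0(y)\det(I-B_\nu)$ times the $\mathcal N(0,hI_d)$ density at $z+\nu-ay$. At cost $O(e^{-c/t})$, we may restrict $y$ to a small neighborhood of $z$ by a smooth cutoff and integrate this expression over all $\nu\in N_z\mathcal M$.

Write $y=y_z(w)$ as a graph over $w\in T_z\mathcal M$. The tangential part of $z+\nu-ay$ is $(1-a)z_T-aw$. The Gaussian integral of $\det(I-B_\nu)$ over $\nu$ is a polynomial in $h$ and $P_N(ay-z)$. Hence
$$f^0_t(z)=\frac{\mathbb E_w\big[(ay_z(w)-z)\,p_0(y_z(w))\,J(z,w,t)\big]}{h\,\mathbb E_w\big[p_0(y_z(w))\,J(z,w,t)\big]}+O(e^{-c/t}),$$
where $w\sim\mathcal N((a^{-1}-1)z_T,\,ha^{-2}I_k)$. The function $J$ includes the cutoff and the graph Jacobian. It is smooth and compactly supported in $w$, with $J(z,0,0)=1$.

Expand the integrands in $(w,t)$, counting $t$ as degree two. Keep degrees up to three in the denominator and up to four in the numerator. Since $ay_z(w)-z=O(\|w\|+t)$, the coefficients involve at most three derivatives of $p_0$. The remainders have expectations $O(t^2)$ and $O(t^{5/2})$, respectively.

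The moments of $w$ are smooth in $(z,t)$, and those of positive degree vanish at $t=0$. The denominator is therefore $h(p_0+c_1t+O(t^2))$, and the numerator is $c_2t+c_3t^2+O(t^{5/2})$, with functions $c_i$ bounded in $C^1$. Division gives the expansion. Lemma A.1 identifies its constant term as $r_0$. ∎

*Proof of Proposition 4.5.* Fix $t$, bounded features $\Phi$, $\eta\le1$, and any matrix $U_0$. We first prove
$$\mathbf E\|\widehat f^\theta_t-f^\theta_t\|_{L^2(q_t)}^2\le C\Big(\|U_0\Phi-f^\theta_t\|_{L^2(q_t)}^2+\eta\|U_0\|^2+\frac m{nt}+me^{-cn\eta}\Big).\tag{18}$$
Let $Z_i,Y_i,Q_i$ be the projections, labels and weights of the training pairs. Put
$$\varphi_i=\Phi(Z_i),\qquad\xi_i=Q_i(Y_i-f^\theta_t(Z_i)),\qquad d_i=f^\theta_t(Z_i)-U_0\varphi_i.$$
Given the $Z_i$, the $\xi_i$ are independent and centered, with second moments at most $C/t$. For the ridge solution $\widehat U$ and $\Delta=\widehat U-U_0$, the normal equation gives
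$$\frac1n\sum_i\langle\Delta\varphi_i,Q_i\Delta\varphi_i\rangle+\eta\|\Delta\|^2=\frac1n\sum_i\langle\Delta\varphi_i,\xi_i+Q_id_i\rangle-\eta\langle\Delta,U_0\rangle.$$
Set $\Sigma_n=\frac1n\sum_i\varphi_i\varphi_i^\top+\eta I$. Since $\frac23I\preceq Q_i\preceq2I$, Cauchy–Schwarz yields
$$\|\Delta\Sigma_n^{1/2}\|^2\le C\Big(\Big\|\frac1n\sum_i\xi_i\varphi_i^\top\Sigma_n^{-1/2}\Big\|^2+\frac1n\sum_i\|d_i\|^2+\eta\|U_0\|^2\Big).$$
The first term has conditional expectation at most $Cm/(nt)$, because $\frac1n\sum_i\varphi_i^\top\Sigma_n^{-1}\varphi_i\le m$.

The matrix Chernoff bound [20] states that an average of $n$ i.i.d. positive semidefinite $m\times m$ matrices, with mean $I$ and operator norm at most $M$, dominates $I/2$ except with probability $me^{-n/(8M)}$. Let $\Sigma=\mathbf E\Sigma_n$, and apply this to $\Sigma^{-1/2}(\varphi_i\varphi_i^\top+\eta I)\Sigma^{-1/2}$ with $M=C/\eta$. Except with probability $me^{-cn\eta}$, we obtain $\|\Delta\Phi\|^2_{L^2(q_t)}\le2\|\Delta\Sigma_n^{1/2}\|^2$. Clipping never increases the error, and bounds it by $2\Lambda$ on the exceptional event. This proves (18).

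*(a)* Choose a point $z_j$ in each cell. On that cell, let $U_0\Phi$ be the quadratic Taylor polynomial of $\nabla\Psi\in C^3$ at $z_j$, plus the constant $t\,r_1^\theta(z_j)$. By Lemma A.4, its uniform error is
$$O(\delta^3+t\delta+t^{3/2})=O(\delta^3+t^{3/2}).$$
Moreover, $m$ and $\|U_0\|^2$ are $O(\delta^{-k})$, and $n\eta=\delta^{-2}$. The right side of (18) is thus at most $C(\delta^6+t^3+\delta^8/t)$. Taking square roots, integrating, and applying Young's inequality gives
$$\varepsilon_\theta\le C\big(t_*\delta^3+t_*^{5/2}+\sqrt{t_*}\,\delta^4\big)\le C(t_*^{5/2}+\delta^5).$$

*(b)* As in [1], take $U_0=m^{-1/2}[c(\omega_1),\dots,c(\omega_m)]$. Then $\|U_0\|\le C$, and independence gives $\mathbf E\|U_0\Phi-r_0\|_{L^2(q_t)}^2\le C/m$. Since $f^0_t=r_0+O(t)$ and $n\eta$ is a positive power of $n$, the average of (18) over the features is at most $C(t_*^2+m/(nt))$. Using $n=t_*^{-3-k/2}$ and $k\ge4$,
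$$\varepsilon_0\le C\big(t_*^2+\sqrt{mt_*/n}\big)\le C\big(t_*^2+t_*^{1+k/4}\big)\le Ct_*^2.\qquad∎$$

### A.6 Proof of Theorem 4.6

*(i)* The function $v_n$ is nonincreasing. At $t=n^{-2/(k+6)}$, both $t^2$ and $v_n(t)$ equal $n^{-4/(k+6)}$. Hence $t_*^2+v_n(t_*)\ge n^{-4/(k+6)}$ for every $t_*$.

The population head has $\varepsilon_0=0$. For the learned head, Proposition 4.5(a) applies, and $5/(k+8)>4/(k+6)$ because $k>2$. For small $\bar t$ and large $n$, its error $\varepsilon_0$ is therefore an arbitrarily small fraction of $t_*^2+v_n(t_*)$. Both claims follow from (2), (3) and $W_1\le W_2$.

*(ii)* At the stated times, every term in (2) with $\theta=1$ is $O(n^{-5/(k+8)})$, by Proposition 4.5(a).

*(iii)* Let $\delta=n^{-1/(k+8)}$. In a chart with constant volume element, rescale a fixed mean-zero bump to obtain $N\asymp\delta^{-k}$ smooth functions $\chi_j$ with disjoint supports and
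$$\int\chi_j=0,\qquad\int\chi_j^2\asymp\delta^k,\qquad\|\chi_j\|_{C^l}\le C\delta^{-l}\quad(0\le l\le4).$$
For $\omega\in\{0,1\}^N$, put $p_\omega=\operatorname{Vol}(\mathcal M)^{-1}+c_0\delta^4\sum_j\omega_j\chi_j$. For small $c_0$, these densities lie in the given neighborhood. Testing against a constant multiple of $\delta\sum_j(\omega_j-\omega'_j)\chi_j$ gives
$$W_1(p_\omega,p_{\omega'})\ge c\,\delta^{k+5}\sum_j|\omega_j-\omega_j'|.$$
If $\omega$ and $\omega'$ differ in one coordinate, their $2n$-sample laws have relative entropy at most $Cc_0^2n\delta^{k+8}\le1/2$. Assouad's lemma [21, Theorem 2.12] then shows that every estimator of $\omega$ has worst-case expected Hamming error at least $cN$. Apply this to the $\omega$ whose density is nearest in $W_1$ to a given estimator. The triangle inequality gives worst-case error at least $cN\delta^{k+5}\asymp n^{-5/(k+8)}$. ∎
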